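\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\df}{def}

\title{A Mini-Batch Approach to Byzantine Robust Federated Learning\\ with Optimal Dependence on Dimension and Attack Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ clients hold $n$ samples each, an $\epsilon$ fraction of them is Byzantine, and the $d$-dimensional gradients are sub-exponential. The minimax error is at least of order $\epsilon/\sqrt n+\sqrt{d/(mn)}$, but known efficient aggregators replace the first term by $\epsilon\sqrt{d/n}$ or $\sqrt{\epsilon/n}$. We give a polynomial time aggregator that receives $b$ mini-batch gradients per client and, up to logarithmic factors, replaces it by $\min\{\sqrt\epsilon,\epsilon(1+d^{1/4}/\sqrt b)\}/\sqrt n$. It does not need to know $\epsilon$, and its breakdown point is $1/2$. With $b=1$ it improves on both earlier rates. With $b\ge\sqrt d$ it attains the minimax rate, and with $b\ge d$ it does so in time nearly linear in $m$. A lower bound for low-degree polynomials nearly matches the factor $d^{1/4}/\sqrt b$ for every $b$. We also treat unbalanced and heterogeneous clients.
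\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model from gradients that clients compute on their own data \cite{mcmahan}. Some clients may be faulty or malicious. The Byzantine model lets an $\epsilon$ fraction of them upload anything. With $m$ clients, $n$ samples per client and $N=mn$, every method then has error $\Omega(\epsilon/\sqrt n+\sqrt{d/N})$, even for Gaussian gradients \cite{yin}.

Existing efficient aggregators miss this bound in one of two ways. Methods based on medians or trimmed means \cite{csx,yin} lose a power of $d$. Among such methods, the Huber loss aggregator of Zhao, Yu and Wan \cite[Theorem 1]{zyw} has, for sub-exponential gradients, error of order
\begin{equation}\label{eq:huber}
\left(\frac{\epsilon}{\sqrt{(1-2\epsilon)n}}+\frac1{\sqrt N}\right)\sqrt{d\ln\frac N\delta}.
\end{equation}
Methods from high dimensional robust statistics \cite{zhu,abl} achieve $\tilde O(\sqrt{\epsilon/n}+\sqrt{d/N})$, and so lose a power of $\epsilon$. Citing hardness results for robust mean estimation \cite{hl}, the authors of \cite{zyw} conjectured that no aggregator has all of the following five properties: it is $\epsilon$-agnostic, optimal in $\epsilon$, accurate near $\epsilon=1/2$, nearly linear time in $m$, and optimal in $d$.

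Those hardness results concern one sample per source. A client holds many independent samples, and averaging them into one vector hides this independence from the server. In this paper, each client uploads the gradients of $b$ disjoint mini-batches. Products of different mini-batches give a fourth order statistic whose mean is determined by the covariance, whatever the data distribution is. The server uses this to learn the covariance robustly, and then uses the covariance to estimate the gradient.

Our contributions are as follows. Logarithmic factors are omitted.
\begin{itemize}
\item Under the statistical assumptions of \cite{zyw}, the factor $\sqrt d$ in the attack term of \eqref{eq:huber} is reduced to $1+d^{1/4}/\sqrt b$. This is $d^{1/4}$ with the same uploads as in \cite{zyw}, and a constant when $n\ge b\ge\sqrt d$.
\item If $n\ge d$ and clients may upload $d$ vectors, all five properties hold together.
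\item For every $b$, the factor $d^{1/4}/\sqrt b$ is nearly matched by a lower bound for low-degree polynomial tests.
\item The analysis extends to unbalanced data and to heterogeneous clients.
\end{itemize}

Section~\ref{sec:method} describes the method. Sections~\ref{sec:iid} and~\ref{sec:noniid} state the results for i.i.d and non-i.i.d data. Section~\ref{sec:impl} bounds the running time, Section~\ref{sec:compare} compares with earlier work, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{The Proposed Method}\label{sec:method}
Client $i\in[m]$ stores samples $Z_{i1},\dots,Z_{in}$. The risk is $F(w)=\E[f(w,Z)]$, and $w^*$ minimizes it over a closed convex set $\W\subset\mathbb R^d$. We consider the three cases studied in \cite{yin,zhu,zyw}.

\begin{ass}\label{ass:F}
$F$ is $L$-smooth on $\mathbb R^d$, and one of the following holds.

(a) (Strongly convex) $F$ is $\mu$-strongly convex.

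(b) (General convex) $F$ is convex, and $\W=\{w:\norm{w-w^*}\le2\norm{w_0-w^*}\}$.

(c) (Non-convex) $\W$ is large enough that the projection in \eqref{eq:update} is inactive during the steps considered, as in \cite[Lemma 3]{zyw}.
\end{ass}

\begin{ass}\label{ass:cover}
For every $r<r_D$, the set $\W$ is covered by at most $C_W/r^d$ balls of radius $r$.
\end{ass}

Let $\sigma$ be the noise level in Assumption~\ref{ass:iid} below, and let $\delta$ be the failure probability. Put
\[
r=\min\Big\{\frac{r_D}2,\frac{\sigma}{LN}\Big\},\qquad \ell=10\ln(2Nd),\qquad D=d\ell+\ln\frac{6C_W(9/r)^d}{\delta}.
\]
For fixed $\sigma,L,C_W,r_D$, we have $D=O(d\ln(2Nd)+\ln(1/\delta))$.

Fix $b\le n$. We assume that $b$ divides $n$, which can be arranged by discarding less than half of the data. Before training, each client splits its samples into $b$ mini-batches of equal size. In round $t$, the server rounds $w_t$ to the lattice $(r/\sqrt d)\mathbb Z^d$, projects the result onto $\W$, and broadcasts this point $\tilde w_t$. A benign client uploads the average gradient at $\tilde w_t$ of each of its mini-batches. At most $\epsilon m$ Byzantine clients upload arbitrary vectors. The set of these clients may depend on all the data and may change between rounds. The server computes an aggregate $g_t$ and sets
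\begin{equation}\label{eq:update}
w_{t+1}=\Pi_\W(w_t-\eta g_t).
\end{equation}

We now define $g_t$. Multiply all uploads by $\sqrt n/\sigma$, call the results $x_{ij}$, and let $y_i=b^{-1}\sum_jx_{ij}$. In these units the target is $\theta=\sqrt n\,\nabla F(\tilde w_t)/\sigma$. The aggregator has two versions, which use
\[
\kappa=1+\sqrt d/b\quad\text{(full version)},\qquad\qquad \kappa=1+d/b\quad\text{(fast version)}.
\]
Let $C_1,C_2$ be sufficiently large absolute constants, and define
\[
R(j)=C_1\Big(\ln\frac{em}j+\sqrt{\frac Dj}+\frac D{j\sqrt n}\Big),\qquad R_0=R(\lceil m/16\rceil),\qquad V=13mR_0^2.
\]

\paragraph{Step 1: pilot estimate.}
Let $c$ be the coordinate-wise median of the $y_i$. If $\norm{y_i-c}>2\sqrt dR(1)$, overwrite all uploads of client $i$ by $c$. Start from weights $\pi_i=1$. Let $\bar y$ be the $\pi$-weighted mean, and let $(\lambda_s,v_s)$ be the eigenpairs of $\Gamma_\pi=\sum_i\pi_i(y_i-\bar y)(y_i-\bar y)^T$ in decreasing order. While at least $16$ eigenvalues exceed $16V$, set
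\[
\tau_i=\sum_{s=1}^{16}\frac{\ip{v_s}{y_i-\bar y}^2}{\lambda_s},\qquad \tau_{\max}=\max_{i:\pi_i>0}\tau_i,\qquad \pi_i\leftarrow\pi_i\Big(1-\frac{\tau_i}{\tau_{\max}}\Big),
\]
and recompute $\bar y$ and $\Gamma_\pi$. At the end, define $\hat\theta_0$ by its coordinates in the basis $(v_s)$. Use the median of the numbers $\ip{v_s}{y_i}$, $i\in[m]$, if $\lambda_s>16V$, and use $\ip{v_s}{\bar y}$ otherwise.

\paragraph{Step 2: group statistics.}
Form $M=\lfloor m/4\rfloor$ fixed disjoint groups of four clients, and let $\alpha=\sqrt{D/M}$ and $k=2b$. Split the $4b$ uploads of group $a$ into $k$ fixed pairs. From the $j$-th pair $(x,x')$ form $u_{aj}=(x-x')/\sqrt{2b}$. Define
\[
Y_a=\frac12\sum_{i\in\text{group }a}y_i,\qquad S_a=\frac1k\sum_{j}u_{aj}u_{aj}^T,\qquad U_a=\frac1{k(k-1)}\sum_{j\ne l}(u_{aj}u_{aj}^T)\otimes(u_{al}u_{al}^T).
\]

\paragraph{Step 3: screening.}
Two vectors $u_{aj},u_{a'j'}$ with $(a,j)\ne(a',j')$ \emph{conflict} if $|\ip{u_{aj}}{u_{a'j'}}|>\ell^2\sqrt d$. Delete every group that contains two conflicting vectors, or a vector with $\norm{u_{aj}}^2>\ell^2d$. In the full version, also delete two groups at a time as long as a vector of one conflicts with a vector of the other. Let $\K$ be the set of remaining groups.

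\paragraph{Step 4: reweighting.}
For $\omega\in[0,1]^M$, write $\M_\omega[A]=M^{-1}\sum_a\omega_aA_a$ and $\df(\omega)=M^{-1}\sum_a(1-\omega_a)$. A \emph{level} is a number $\beta=2^{-j}/100$, $j=0,1,\dots$, with $\beta\ge16\alpha^2$. For each level let
\[
\Omega_\beta=\{\omega\in[0,1]^M:\ \omega_a=0\text{ for }a\notin\K,\ \ \df(\omega)\le2\beta+2\alpha\}.
\]
Run the following two loops for $J=\lceil\log_2N\rceil$ steps each, solving every minimization to additive accuracy $1/N$.
\begin{itemize}
\item \emph{Covariance.} Start from $\Sigma_0=0$. Choose $\omega\in\Omega_\beta$ minimizing $\lambda_{\max}(\M_\omega[U]-\Sigma_s\otimes\Sigma_s)$. Obtain $\Sigma_{s+1}$ from $\M_\omega[S]$ by lowering every eigenvalue above $1$ to $1$.
\item \emph{Mean.} Start from $\vartheta_0=2\hat\theta_0$. Choose $\omega\in\Omega_\beta$ minimizing $\lambda_{\max}(\M_\omega[(Y-\vartheta_s)(Y-\vartheta_s)^T]-\Sigma_J)$. Set $\vartheta_{s+1}=\vartheta_s+\M_\omega[Y-\vartheta_s]$.
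\end{itemize}
Put $\hat\theta_\beta=\vartheta_J/2$. If $\Omega_\beta$ is empty, put $\hat\theta_\beta=\hat\theta_0$.

\paragraph{Step 5: selection.}
Let $\Lambda(\beta)=C_2\ell(\alpha+\min\{\sqrt\beta,\beta\sqrt\kappa\})$. Take the smallest level $\hat\beta$ such that $\|\hat\theta_{\hat\beta}-\hat\theta_\beta\|\le2\Lambda(\beta)$ for all levels $\beta\ge\hat\beta$. Let $\hat\theta$ be the projection of $\hat\theta_{\hat\beta}$ onto the ball of radius $55R_0$ around $\hat\theta_0$. If $m<4$ or there is no level, let $\hat\theta=\hat\theta_0$. Output $g_t=\sigma\hat\theta/\sqrt n$.

\medskip
The design is motivated as follows. Attackers who shift the mean by $h$ add about $h^2/\epsilon$ to the variance in some direction. Hence the mean can be found to accuracy about $\epsilon$ once the covariance $\Sigma$ is known to accuracy about $\epsilon$. To disturb the covariance estimate, attackers must give their vectors $u_{aj}$ a large projection on some direction. If they spread it over many vectors of a group, they inflate $U_a$, whose mean is $\Sigma\otimes\Sigma$ without attack. If they concentrate it on a few vectors, these vectors conflict with each other.

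\textbf{Notations.} $C$ denotes an absolute constant that may change between occurrences, and $x\lesssim y$ means $x\le Cy$. The symbol $\tilde O$ hides logarithmic factors. $\norm\cdot$ is the $\ell_2$ norm or the operator norm. We write $U_a(v)=(v\otimes v)^TU_a(v\otimes v)$.

\section{Theoretical Analysis for I.I.D Case}\label{sec:iid}
A random vector $\xi$ is \emph{$\sigma$-sub-exponential} if $\E e^{\ip v\xi}\le e^{\sigma^2\norm v^2/2}$ whenever $\norm v\le1/\sigma$. The following assumption is the one made in \cite{zyw}. It leaves the covariance unknown.

\begin{ass}\label{ass:iid}
The $Z_{ij}$ are i.i.d, and $\nabla f(w,Z_{ij})-\nabla F(w)$ is $\sigma$-sub-exponential for every $w\in\W$.
\end{ass}

\subsection{Balanced Data}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:F}--\ref{ass:iid} hold, with $\epsilon<1/2$ and $(1-2\epsilon)N\ge D$. With probability at least $1-\delta$, for every attack and every round, $\norm{g_t-\nabla F(w_t)}\le\Delta_A$, in which
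\begin{equation}\label{eq:main}
\Delta_A=C\sigma\ell\left(\frac{\min\{\sqrt\epsilon,\ \epsilon\sqrt\kappa\}}{\sqrt n}+\sqrt{\frac{D}{(1-2\epsilon)N}}\right).
\end{equation}
On this event, the following statements hold.

(1) (Strongly convex) Under Assumption~\ref{ass:F}(a), if $\eta\le1/L$, then
\[\norm{w_t-w^*}\le(1-\eta\mu)^t\norm{w_0-w^*}+\Delta_A/\mu.\]

(2) (General convex) Under Assumption~\ref{ass:F}(b), with $\eta=1/L$ and $t_m=\lceil L\norm{w_0-w^*}/\Delta_A\rceil$,
\[F(w_{t_m})-F(w^*)\le3\norm{w_0-w^*}\Delta_A.\]

(3) (Non-convex) Under Assumption~\ref{ass:F}(c), with $\eta=1/L$ and $t_m=\lceil2L(F(w_0)-F(w^*))/\Delta_A^2\rceil$,
\[\min_{0\le t\le t_m}\norm{\nabla F(w_t)}\le\sqrt2\Delta_A.\]
\end{thm}

For the full version, with $\sigma$ fixed and $\epsilon$ bounded away from $1/2$, \eqref{eq:main} gives
\begin{equation}\label{eq:simple}
\Delta_A=\tilde O\left(\frac\epsilon{\sqrt n}+\frac{\epsilon\,d^{1/4}}{\sqrt{nb}}+\sqrt{\frac dN}\right).
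\end{equation}
If $n\ge\sqrt d$, the choice $b=\lceil\sqrt d\rceil$ matches the minimax lower bound of \cite{yin} in all of $\epsilon,n,m,d$. Near $\epsilon=1/2$, the factor $(1-2\epsilon)^{-1/2}$ multiplies $\sqrt{d/N}$ in \eqref{eq:main}, whereas it multiplies $\sqrt{d/n}$ in \eqref{eq:huber}. When $\epsilon m$ is an integer, $(1-2\epsilon)m\ge1$, so $n\ge D$ is always enough for the sample size condition.

The bound \eqref{eq:main} carries an extra factor $\ell$. It can therefore exceed \eqref{eq:huber} by a logarithm where \eqref{eq:huber} is already nearly optimal, for example when $d$ is constant or $\epsilon=0$.

\subsection{A Lower Bound}
We next consider the middle term of \eqref{eq:simple}. Let $f(w,z)=\norm{w-z}^2/2$, and let $\W$ be the unit ball. A mini-batch gradient is then $w$ minus the mini-batch mean. Thus any number of rounds reveals only the array of $mb$ mini-batch means. For $b=n$, this array is the whole data set.

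\begin{thm}\label{thm:lower}
Fix $\zeta\in(0,1/4)$, and let $d\ge d_0(\zeta)$. Let $b$ divide $n$, let $0<\epsilon\le(nd)^{-\lceil3/\zeta\rceil}$, and let $m=\lceil d^2/\epsilon^2\rceil$. There are two laws $\mathbb P_0,\mathbb P_1$ for the array of reported mini-batch means with the following properties.

(1) Under $\mathbb P_0$, the samples are $\mathcal N(0,I)$, there is no attack, and $w^*=0$.

(2) $\mathbb P_1$ is a mixture of instances that satisfy Assumption~\ref{ass:iid} with an absolute constant $\sigma$ and have
\[\norm{w^*}\ge\frac{\epsilon\,d^{1/4-\zeta}}{2\sqrt{nb}}.\]
With probability at least $1-e^{-\epsilon m/6}$, at most $\epsilon m$ clients are Byzantine.

(3) Every polynomial $Q$ of the array with degree at most $d^{2\zeta/3}$ satisfies
\[|\E_1Q-\E_0Q|\le C_\zeta d^{-1/2}\sqrt{\operatorname{Var}_0Q}.\]
\end{thm}

Here $\sqrt{d/N}\le\epsilon/\sqrt{nd}$, so the sampling term is negligible. A method with error below $\epsilon d^{1/4-\zeta}/(4\sqrt{nb})$ would distinguish the two laws, while no polynomial in (3) separates them. This is evidence that the coefficient of $\epsilon$ in \eqref{eq:simple}, and hence the threshold $n\approx\sqrt d$, cannot be improved efficiently. It is not a hardness proof for all algorithms, since low-degree bounds do not imply hardness in general \cite{smao}. It also does not say that \eqref{eq:main} is tight for every $\epsilon$.

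\subsection{Unbalanced Data}
Now let client $i$ hold $n_i$ samples, with $N=\sum_in_i$ and the $n_i$ known to the server. Put $n=\lceil N/(4m)\rceil$, and let client $i$ act as $\lfloor n_i/n\rfloor$ virtual clients with $n$ samples each. At most $4mb$ vectors are uploaded per round.

\begin{thm}\label{thm:unbal}
Let Assumptions~\ref{ass:F}--\ref{ass:iid} hold, with $b\le n$ and $N\ge24D$. Suppose that the Byzantine clients hold at most $\epsilon N$ samples, with $\epsilon\le1/3$. Then the conclusions of Theorem~\ref{thm:main} hold with $\Delta_A$ replaced by
\[\Delta_B=C\sigma\ell\Big(\min\{\sqrt\epsilon,\epsilon\sqrt\kappa\}\sqrt{m/N}+\sqrt{D/N}\Big).\]
\end{thm}

\section{Theoretical Analysis for Non-I.I.D Case}\label{sec:noniid}
We return to equal sample sizes and use the heterogeneity model of \cite{zyw}.

\begin{ass}\label{ass:niid}
The clients have i.i.d random distributions $P_i$. Given these, the samples are independent and $Z_{ij}\sim P_i$. Let $\mu_i(w)=\E[\nabla f(w,Z_{ij})\mid P_i]$. For every $w\in\W$, the vector $\mu_i(w)-\nabla F(w)$ is $\sigma_\mu$-sub-exponential, and $\nabla f(w,Z_{ij})-\mu_i(w)$ is $\sigma$-sub-exponential given $P_i$.
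\end{ass}

\begin{thm}\label{thm:niid}
Let Assumptions~\ref{ass:F}, \ref{ass:cover} and~\ref{ass:niid} hold, with $(1-2\epsilon)m\ge D$. Run the full version with $b=1$, treating each local data set as one sample with noise level $\tilde\sigma=(\sigma^2/n+\sigma_\mu^2)^{1/2}$. Then the conclusions of Theorem~\ref{thm:main} hold with $\Delta_A$ replaced by
\[\Delta_C=C\tilde\sigma\ell\left(\min\{\sqrt\epsilon,\epsilon d^{1/4}\}+\sqrt{\frac D{(1-2\epsilon)m}}\right).\]
\end{thm}

In this regime, the term $\epsilon\sigma_\mu d$ of \cite[Theorem 3]{zyw} becomes $\sigma_\mu\min\{\sqrt\epsilon,\epsilon d^{1/4}\}$.

\section{Implementation}\label{sec:impl}
We count arithmetic operations per round. In Step 1, the overwritten $y_i$ lie in a ball of radius $2\sqrt dR(1)$, so $\tau_{\max}\le dR(1)^2/V$. Since $\sum_i\pi_i\tau_i=16$, each pass removes weight at least $16V/(dR(1)^2)$. Hence there are $O(dD^2)$ passes.

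Step 4 solves $O(\ln^2N)$ semidefinite programs of the form $\min_{\omega\in\Omega_\beta}\lambda_{\max}(\M_\omega[A]-\Gamma)$. After Steps 1 and 3, all these matrices have norm at most $\mathrm{poly}(D)$. The dual problem maximizes the concave function $P\mapsto\min_\omega\ip P{\M_\omega[A]-\Gamma}$ over positive semidefinite $P$ of trace one, and has at most $d^4$ variables. The inner minimum is found by sorting the numbers $\ip P{A_a}$. The ellipsoid method \cite{gls} needs $\mathrm{poly}(D)$ such evaluations. A nearly optimal $\omega$ lies in the convex hull of the minimizers it encounters, and is found by a program of size $\mathrm{poly}(D)$.

The fast version therefore takes $m\cdot\mathrm{poly}(D,b)$ operations. The full version needs $O(m^2b^2d)$ more for the comparisons between groups.

\section{Comparison with Related Work}\label{sec:compare}
Table~\ref{tab} lists the rates under Assumption~\ref{ass:iid}.

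\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Method & Attack term & Sampling term & Vectors per client\\
\hline
Trimmed mean \cite{yin} & $\epsilon d/\sqrt n$ & $d/\sqrt N$ & $1$\\
Huber loss \cite{zyw} & $\epsilon\sqrt{d/n}$ & $\sqrt{d/N}$ & $1$\\
Filtering \cite{zhu} & $\sqrt{\epsilon/n}$ & $\sqrt{d/N}$ & $1$\\
Sum of squares \cite{abl} (mean estimation) & $\sqrt{\epsilon/n}$ & $\sqrt{d/N}$ & $n$\\
\hline
Full version, any $n$ & $\min\{\sqrt\epsilon,\epsilon d^{1/4}\}/\sqrt n$ & $\sqrt{d/N}$ & $1$\\
Full version, $n\ge\sqrt d$ & $\epsilon/\sqrt n$ & $\sqrt{d/N}$ & $\lceil\sqrt d\rceil$\\
Fast version, $n\ge d$ & $\epsilon/\sqrt n$ & $\sqrt{d/N}$ & $d$\\
\hline
Minimax lower bound \cite{yin} & $\epsilon/\sqrt n$ & $\sqrt{d/N}$ & any\\
\hline
\end{tabular}
\caption{Error rates for small $\epsilon$, up to logarithmic factors.}\label{tab}
\end{table}

\emph{The conjecture of \cite{zyw}.} The fast version with $b=d$ has all five properties, up to logarithmic factors. It needs $n\ge d$. For fixed $\delta$, the proof of \eqref{eq:huber} also needs $n$ to be at least of order $d$, through its condition $T\ge3r_0$. So the conjecture fails once mini-batch uploads are allowed. For a single upload per client, Theorem~\ref{thm:lower} supports it.

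\emph{Untrusted batches.} An attack term close to $\epsilon/\sqrt n$ is known for discrete distributions \cite{qv,jo}, where the mean determines the covariance, and in one dimension \cite{yin,nby}. The high dimensional results of \cite{zhu,abl} assume only bounded covariance. Their rate $\sqrt{\epsilon/n}$ is optimal under that weaker assumption.

\emph{Unknown covariance.} For Gaussian data, error $\tilde O(\epsilon)$ is achievable efficiently with about $d^2/\epsilon^2$ samples \cite{dkk,kmz}. For sub-Gaussian data, error $O_t(\epsilon^{1-1/t})$ is achievable with $\mathrm{poly}(d^t,1/\epsilon)$ samples \cite{dhpt1}. Robust covariance estimation with nearly linear sample size and small $\epsilon$ was obtained in \cite{dhpt2,dhk}. These two papers are the closest to our case $b=1$, and the inner product test of Step 3 is a folklore certificate \cite[Fact 1.4]{dhpt2}. We know of no earlier efficient method that attains the minimax rate in high dimension for general sub-exponential gradients.

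\emph{Techniques.} Step 1 adapts the subspace filter of \cite{sift}, and its analysis uses the Gaussian rounding argument of \cite{dl}. The recentered programs in Step 4 follow \cite{cdg}. Comparing fourth moments with a function of the current covariance estimate goes back to the Gaussian algorithm of \cite{dkk}. Step 5 is Lepski's method, used for unknown contamination in \cite{jor}. Theorem~\ref{thm:lower} uses the hidden direction construction of \cite{dks} and a low-degree calculation as in \cite{mw,dhpt2}. The main new ingredient is the statistic $U_a$ together with Lemma~\ref{lem:key}, which divides the cost $\sqrt d$ of the inner product certificate by $b$.

\section{Conclusion}\label{sec:conc}
About $\sqrt d$ mini-batch gradients per client suffice to reach the minimax rate of Byzantine robust FL in polynomial time, up to logarithmic factors and without knowledge of $\epsilon$. A low-degree bound indicates that substantially fewer do not suffice. The result is theoretical: the aggregator handles $d^2\times d^2$ matrices, and we have not tested it numerically. It remains open to remove the logarithmic factors, and to obtain time nearly linear in $m$ when $\sqrt d\le b\ll d$.

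\begin{thebibliography}{99}\small
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.
\bibitem{csx} Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. arXiv:1705.05491.
\bibitem{zyw} P. Zhao, F. Yu, Z. Wan. A Huber loss minimization approach to Byzantine robust federated learning. arXiv:2308.12581.
\bibitem{zhu} B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. I. Jordan. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.
\bibitem{abl} M. Aliakbarpour, V. Braverman, Y. Liu, J. Yin. High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698.
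\bibitem{hl} S. B. Hopkins, J. Li. How hard is robust mean estimation? COLT, 2019.
\bibitem{smao} S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{qv} M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
\bibitem{jo} A. Jain, A. Orlitsky. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.
\bibitem{nby} J. K. C. Ng, T. B. Berrett, Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.
\bibitem{dkk} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
\bibitem{kmz} P. K. Kothari, P. Manohar, B. H. Zhang. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. arXiv:2110.11853.
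\bibitem{dhpt1} I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC, 2025.
\bibitem{dhpt2} I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.
\bibitem{dhk} J. Duchi, S. Haque, R. Kuditipudi. A fast and slightly robust covariance estimator. arXiv:2502.20708.
\bibitem{sift} I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS, 2021.
\bibitem{dl} J. Depersin, G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics} 50, 2022.
\bibitem{cdg} Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
\bibitem{jor} A. Jain, A. Orlitsky, V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. Preprint, 2022.
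\bibitem{dks} I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem{mw} C. Mao, A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. Preprint, 2021.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 2012.
\bibitem{tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES} 81, 1995.
\end{thebibliography}

\appendix
\section{A Common Lemma on Convergence}
The following lemma is a variant of the arguments in \cite{yin,zyw}.

\begin{lem}\label{lem:conv}
If $\norm{g_t-\nabla F(w_t)}\le\Delta$ for all $t$, then (1)--(3) of Theorem~\ref{thm:main} hold with $\Delta$ in place of $\Delta_A$.
\end{lem}
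\begin{proof}
(1) The map $w\mapsto\Pi_\W(w-\eta\nabla F(w))$ is $(1-\eta\mu)$-Lipschitz and fixes $w^*$. Hence $\norm{w_{t+1}-w^*}\le(1-\eta\mu)\norm{w_t-w^*}+\eta\Delta$, and the claim follows by induction.

(2) Let $z\in\W$. Smoothness and convexity give
\[F(w_{t+1})\le F(z)+\ip{\nabla F(w_t)}{w_{t+1}-z}+\tfrac L2\norm{w_{t+1}-w_t}^2.\]
The projection satisfies $\ip{g_t}{w_{t+1}-z}\le L\ip{w_t-w_{t+1}}{w_{t+1}-z}$. Therefore
\[F(w_{t+1})\le F(z)+\tfrac L2\big(\norm{w_t-z}^2-\norm{w_{t+1}-z}^2\big)+\Delta\norm{w_{t+1}-z}.\]
Let $\rho=\norm{w_0-w^*}$. Taking $z=w^*$ and summing, some $1\le t\le t_m$ has $F(w_t)-F(w^*)\le L\rho^2/(2t_m)+2\rho\Delta\le\frac52\rho\Delta$. Taking $z=w_t$ shows that each step increases $F$ by at most $\Delta^2/(2L)$. The remaining steps thus add at most $(t_m-1)\Delta^2/(2L)\le\rho\Delta/2$.

(3) Without projection, smoothness gives $F(w_{t+1})\le F(w_t)-(\norm{\nabla F(w_t)}^2-\Delta^2)/(2L)$. Sum over $t<t_m$.
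\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Fix a possible broadcast point $\tilde w$. A quantity is called \emph{clean} if it is computed as though all clients were benign. Write $y_i^\circ$ for the clean $y_i$, and $\xi_a$ for the clean $Y_a-2\theta$.

Each clean $\xi_a$ and $u_{aj}$ is a linear combination of the independent vectors $(\nabla f(\tilde w,Z_{ij})-\nabla F(\tilde w))/\sigma$, with squared coefficients summing to one. So all of them are $1$-sub-exponential and have the same covariance $\Sigma\preceq I$. In particular, for any of these vectors $X$ and any unit vector $v$,
\begin{equation}\label{eq:tail}
\mathrm P(|\ip vX|>x)\le4e^{-x}.
\end{equation}
The clean groups are i.i.d, and the clean $u_{aj}$ are independent. Hence $\E S_a=\Sigma$ and $\E U_a=\Sigma\otimes\Sigma$.

The first two lemmas describe the clean data.

\begin{lem}\label{lem:sums}
With probability at least $1-e^{-D}$, every nonempty $T\subset[m]$ satisfies
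\begin{equation}\label{eq:sums}
\Big\|\sum_{i\in T}(y_i^\circ-\theta)\Big\|\lesssim\sqrt{|T|x_T}+\frac{x_T}{\sqrt n},\qquad x_T=2D+\ln\binom m{|T|}.
\end{equation}
In particular, the left side is at most $|T|R(|T|)$.
\end{lem}

\begin{lem}\label{lem:reg}
Let $m\ge4$ and $\alpha\le1$. With probability at least $1-6e^{-D}$, \eqref{eq:sums} holds and the clean data have the following properties.

(1) For all $\gamma\ge\alpha$, all $\omega\in[0,1]^M$ with $\df(\omega)\le\gamma$, and all unit vectors $v$,
\[
\norm{\M_\omega[\xi]}\le C\ell\gamma,\qquad \M_\omega[\xi\xi^T],\ \M_\omega[S]\succeq\Sigma-C\ell^2\gamma I,\qquad \M_\omega[U(v)]\ge(v^T\Sigma v)^2-C\ell^4\gamma.
\]

(2) There is $\omega^*\in[0,1]^M$ with $\df(\omega^*)\le2\alpha$ and $\M_{\omega^*}[U]\preceq\Sigma\otimes\Sigma+\tau_UI$, in which $\tau_U=C(\ell^2\kappa\alpha+\ell^4\kappa^2\alpha^2)$.

(3) There is $G\subset[M]$ with $M-|G|\le16D$ such that the vectors $u_{aj}$, $a\in G$, have squared norm at most $\ell^2d$, no two of them conflict, and
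\[\M_{1_G}[\xi\xi^T],\ \M_{1_G}[S]\preceq\Sigma+C\ell^2\alpha I.\]
\end{lem}

The remaining lemmas are deterministic and hold for every attack. Put $j_0=\lceil(1/2-\epsilon)m\rceil$ and $\beta_*=7\epsilon+16\alpha^2$.

\begin{lem}\label{lem:pilot}
Under \eqref{eq:sums}, Step 1 overwrites no benign client, and $\|\hat\theta_0-\theta\|\le51R_0+4R(j_0)$.
\end{lem}

\begin{lem}\label{lem:key}
Let $\beta$ be a level, and let $\omega\in[0,1]^M$ be supported on at most $\beta M$ groups of $\K$. For arbitrary uploads and every unit vector $v$,
\[\M_\omega[v^TSv]\le\sqrt{\beta\,\M_\omega[U(v)]}+2\ell^2\beta\kappa.\]
\end{lem}

\begin{lem}\label{lem:loops}
On the event of Lemma~\ref{lem:reg}, every level $\beta\ge\beta_*$ satisfies $\Omega_\beta\neq\emptyset$,
\[\norm{\Sigma_J-\Sigma}\le\min\{1,C\ell^2(\beta\kappa+\alpha)\}\qquad\text{and}\qquad\|\hat\theta_\beta-\theta\|\le\Lambda(\beta).\]
\end{lem}

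The proofs are given in Sections~\ref{pf:sums}--\ref{pf:loops}. We first combine the lemmas to show that, with probability at least $1-6e^{-D}$, every attack leads to
\begin{equation}\label{eq:scaled}
\|\hat\theta-\theta\|\lesssim\ell\left(\min\{\sqrt\epsilon,\epsilon\sqrt\kappa\}+\sqrt{\frac D{(1-2\epsilon)m}}\right).
\end{equation}
The condition $(1-2\epsilon)N\ge D$ implies
\begin{equation}\label{eq:R}
R_0\lesssim1+\sqrt{D/m},\qquad R(j_0)\lesssim\ell+\sqrt{D/((1-2\epsilon)m)}.
\end{equation}

\textbf{Case 1: $m\ge4$ and $\beta_*\le1/100$.} Take a level $\beta\in[\beta_*,2\beta_*]$. Since $\Lambda$ is increasing, Lemma~\ref{lem:loops} shows that $\beta$ passes the test of Step 5. Thus $\hat\beta\le\beta$ and $\|\hat\theta_{\hat\beta}-\theta\|\le3\Lambda(\beta)$. Here $R(j_0)\le R_0$, so by Lemma~\ref{lem:pilot} the ball in Step 5 contains $\theta$, and the projection does not increase the error. If $\epsilon\le\alpha^2$, then $\sqrt\beta\lesssim\alpha$. Otherwise $\beta\le46\epsilon$. In both cases \eqref{eq:scaled} follows.

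\textbf{Case 2: $m<4$ or $\beta_*>1/100$.} Then $\epsilon\gtrsim1$ or $D\gtrsim m$, so the bracket in \eqref{eq:scaled} is at least a positive constant. Lemma~\ref{lem:pilot} gives $\|\hat\theta-\theta\|\le106R_0+4R(j_0)$, and \eqref{eq:scaled} follows from \eqref{eq:R}.

It remains to count broadcast points. A rounding cell has side $r/\sqrt d$ and diameter $r$. The cells that meet a ball of radius $r$ lie in a ball of radius $2r$, whose volume is at most $(2\pi e/d)^{d/2}(2r)^d$. So there are at most $9^d$ such cells, and at most $C_W(9/r)^d$ broadcast points in total. By the definition of $D$, \eqref{eq:scaled} holds at all of them with probability at least $1-\delta$. Finally, $\norm{\nabla F(\tilde w_t)-\nabla F(w_t)}\le Lr\le\sigma/N$. Multiplying \eqref{eq:scaled} by $\sigma/\sqrt n$ gives \eqref{eq:main}, and Lemma~\ref{lem:conv} completes the proof.

\subsection{Proof of Lemma~\ref{lem:sums}}\label{pf:sums}
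Let $|T|=j$ and $\norm v=1$. The variable $X=\sum_{i\in T}\ip v{y_i^\circ-\theta}$ satisfies $\E e^{\lambda X}\le e^{j\lambda^2/2}$ for $|\lambda|\le\sqrt n$. The Chernoff bound with $\lambda=\min\{\sqrt{2x/j},\sqrt n\}$ gives
\[\mathrm P\big(X>\sqrt{2jx}+2x/\sqrt n\big)\le e^{-x}.\]
Take $x=x_T$, and a union bound over all $T$ and a $1/2$-net of the unit sphere with at most $5^d$ points. The total failure probability is at most $5^dme^{-2D}\le e^{-D}$. The norm of a vector is at most twice its largest inner product with the net, which gives \eqref{eq:sums}. The last claim follows from $\ln\binom mj\le j\ln(em/j)$, for $C_1$ large enough.

\subsection{Proof of Lemma~\ref{lem:reg}}
All quantities in this subsection are clean. Let $\mathcal E_0$ be the event that all $\xi_a$ and $u_{aj}$ have squared norm at most $\ell^2d$ and that no two $u_{aj}$ conflict. There are at most $N$ of these vectors. Apply \eqref{eq:tail} to each coordinate, and to $\ip u{u'}/\norm{u'}$ given $u'$ for each pair. This gives
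\[\mathrm P(\mathcal E_0^c)\le4(Nd+N^2)e^{-\ell}\le1/(100N).\]
Let $\chi_a$ be the indicator that the conditions of $\mathcal E_0$ hold within group $a$.

\textbf{Proof of (1).} Apply \eqref{eq:sums} to unions of groups. Since $\binom m{4M}\le m^3$, we get $\norm{\sum_a\xi_a}\lesssim\sqrt{MD}+D$. Also $\norm{\sum_{a\in T}\xi_a}\lesssim\ell|T|+D$ for every $T\subset[M]$. Therefore
\[\sum_a(1-\omega_a)\xi_a=\int_0^1\sum_{a:1-\omega_a>x}\xi_a\,dx\]
has norm at most $C(\ell\gamma M+D)$. This proves the first inequality.

The three statistics $\ip v{\xi_a}^2$, $v^TS_av$ and $U_a(v)$ are built from squared projections $x^2$. In any one of them, replace each $x^2$ by $\min\{x^2,\ell^2\}$ and multiply by $\chi_a$. Call the result $\phi_a(v)$. It is at most the original statistic. It lies in $[0,\bar\phi]$, with $\bar\phi=\ell^2,\ell^2,\ell^4$ respectively, and it is $4\sqrt d\,\bar\phi$-Lipschitz in $v$. By \eqref{eq:tail}, truncation lowers the mean of one squared projection by at most $8(\ell+1)e^{-\ell}\le1/N$. The two factors in each term of $U_a(v)$ are independent. Hence $\E\phi_a(v)$ is within $C\bar\phi/N$ of $v^T\Sigma v$, $v^T\Sigma v$ and $(v^T\Sigma v)^2$, respectively.

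By Hoeffding's inequality, $M^{-1}\sum_a\phi_a(v)\ge\E\phi_1(v)-\alpha\bar\phi$ except with probability $e^{-2D}$. The sphere has a $1/(N\sqrt d)$-net of size at most $(3N\sqrt d)^d\le e^D$, and $1/N\le\alpha$. So, except with probability $3e^{-D}$, the same bound with $C\alpha\bar\phi$ holds for all unit $v$ and all three statistics. Inserting the weights $\omega$ loses at most $\gamma\bar\phi$. This proves (1).

\textbf{Proof of (2) and (3).} We first obtain the upper bounds with constant probability. Let $A_a$ be i.i.d matrices of size at most $d^2$, with $0\preceq A_a\preceq\bar AI$ and $\E A_a\preceq I$. Then $\E A_a^2\preceq\bar AI$, and the matrix Bernstein inequality \cite[Theorem 1.4]{tropp} gives
\[\frac1M\sum_aA_a\preceq\E A_1+C\Big(\sqrt{\bar A\ell/M}+\bar A\ell/M\Big)I\]
except with probability $d^2e^{-\ell}\le2^{-10}$. For $\chi_a\xi_a\xi_a^T$ and $\chi_aS_a$, take $\bar A=\ell^2d$. If $\chi_a=1$, Gershgorin's theorem for the Gram matrix of the $u_{aj}$ gives
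\[\norm{S_a}\le\ell^2(d/k+\sqrt d)\le\ell^2\sqrt d\,\kappa.\]
Since $U_a\preceq2S_a\otimes S_a$, we may take $\bar A=2\ell^4d\kappa^2$ for $\chi_aU_a$. Recall that $d\ell/M\le\alpha^2\le1$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds together with
\begin{equation}\label{eq:upper}
\frac1M\sum_a\xi_a\xi_a^T,\ \ \frac1M\sum_aS_a\preceq\Sigma+C\ell^2\alpha I,\qquad\frac1M\sum_aU_a\preceq\Sigma\otimes\Sigma+\tau_UI.
\end{equation}
We have shown that $\mathrm P(\mathcal E)\ge1/2$.

To amplify the probability, regard the data as a vector $z=(z_1,\dots,z_M)$ of independent groups. Let $d_T(z)$ be the least Euclidean norm in the convex hull of the vectors $(\mathbf 1\{z'_a\ne z_a\})_{a}$, $z'\in\mathcal E$. Talagrand's inequality \cite[Theorem 4.1.1]{tal} states that $\mathrm P(\mathcal E)\,\mathrm P(d_T>x)\le e^{-x^2/4}$. Thus, except with probability $2e^{-D}$ over $z$, there is a finitely supported random point $z'\in\mathcal E$ such that
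\[p_a=\mathrm P_{z'}(z'_a\ne z_a)\quad\text{satisfies}\quad\sum_ap_a^2\le4D.\]
Define $\omega^*_a=1-p_a$ and $G=\{a:p_a<1/2\}$. Then $M-|G|\le16D$, and $\df(\omega^*)\le2\alpha$ by Cauchy--Schwarz. For any positive semidefinite function $A$ of one group,
\[\sum_a\omega_a^*A(z_a)=\E_{z'}\sum_{a:z'_a=z_a}A(z'_a)\preceq\E_{z'}\sum_aA(z'_a).\]
So $z$ satisfies all of \eqref{eq:upper} with the weights $\omega^*$. This includes (2).

For $a,a'\in G$ we have $p_a+p_{a'}<1$, so some point of $\mathcal E$ agrees with $z$ on both groups. This proves the norm and conflict claims in (3). Finally, let $\tilde\omega_a=\omega^*_a-p_a\mathbf 1\{a\in G\}$. Then $\tilde\omega\in[0,1]^M$, $\df(\tilde\omega)\le4\alpha$ and $1_G\le2\omega^*-\tilde\omega$. For $A=\xi\xi^T$ or $A=S$, part (1) gives
\[\M_{1_G}[A]\preceq2\M_{\omega^*}[A]-\M_{\tilde\omega}[A]\preceq\Sigma+C\ell^2\alpha I.\]
The failure probabilities add up to $(1+3+2)e^{-D}$.

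\subsection{Proof of Lemma~\ref{lem:pilot}}
\textbf{Medians.} Let $v$ be a unit vector. At least $m/2$ of the numbers $\ip v{y_i}$ are at least their median, and at least $j_0$ of these are benign. By Lemma~\ref{lem:sums}, the average of any $j_0$ benign values is at most $\ip v\theta+R(j_0)$. The same argument applies from below, so the median is within $R(j_0)$ of $\ip v\theta$. In particular, $\norm{c-\theta}\le\sqrt dR(1)$. Benign clients have $\norm{y_i-\theta}\le R(1)$, so they are not overwritten. The bound on medians therefore remains valid after overwriting.

\textbf{Reference weights.} We claim that there is $\nu\in[0,1]^m$, supported on benign clients, with
\begin{equation}\label{eq:nu}
\sum_i\nu_i=m/4,\qquad\sum_i\nu_i(y_i-\theta)(y_i-\theta)^T\preceq VI.
\end{equation}
By Lemma~\ref{lem:sums}, for every vector $z$, fewer than $m/8$ indices satisfy $|\ip z{y_i^\circ-\theta}|>R_0\norm z$. Let $P\succeq0$ have trace one, write $\norm x_P^2=x^TPx$, and draw $z\sim\mathcal N(0,P)$. Then $\mathrm P(\norm z>2)\le1/4$, and $\mathrm P(|\ip zx|<0.3\norm x_P)\le1/4$ for every $x$. So each index with $\norm{y_i^\circ-\theta}_P>7R_0$ satisfies $|\ip z{y_i^\circ-\theta}|>R_0\norm z$ with probability at least $1/2$. Taking expectations, there are at most $m/4$ such indices.

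More than $m/2$ clients are benign. Hence, for each $P$, some $\nu\in[0,1]^m$ of total weight $m/4$ on benign clients has $\sum_i\nu_i\norm{y_i-\theta}_P^2\le49mR_0^2/4\le V$. The minimax theorem gives \eqref{eq:nu}.

\textbf{Filtering.} Let $A=\sum_i\nu_i\pi_i$, and let $y_\nu$ be the mean of the $y_i$ under the weights $\nu_i\pi_i$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
A(y_\nu-\bar y)(y_\nu-\bar y)^T\preceq\Gamma_\pi,\qquad A\norm{y_\nu-\theta}^2\le V.
\end{equation}
In one pass, put $H=\sum_{s\le16}v_sv_s^T/\lambda_s$. Then $\operatorname{tr}H\le1/V$ and $\|H^{1/2}\Gamma_\pi H^{1/2}\|=1$. By \eqref{eq:nu} and \eqref{eq:jensen},
\[\sum_i\nu_i\pi_i\tau_i=\sum_i\nu_i\pi_i\norm{y_i-y_\nu}_H^2+A\norm{y_\nu-\bar y}_H^2\le V\operatorname{tr}H+1\le2.\]
On the other hand, $\sum_i\pi_i\tau_i=16$. So $A$ decreases by at most one eighth of the decrease of $\sum_i\pi_i$. Hence $A\ge m/4-m/8=m/8$ throughout.

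At termination, let $\Pi$ project onto the span of the $v_s$ with $\lambda_s\le16V$. By \eqref{eq:jensen}, $\norm{\Pi(\bar y-\theta)}\le5\sqrt{V/A}\le51R_0$. There are at most $15$ other coordinates, and each has error at most $R(j_0)$. The lemma follows.

\subsection{Proof of Lemma~\ref{lem:key}}
Put $z_{aj}=\ip v{u_{aj}}^2$, and call $(a,j)$ \emph{heavy} if $z_{aj}>2\ell^2\sqrt d$. Let $T$ be a set of heavy indices in groups of $\K$, with no conflict among them. Gershgorin's theorem for their Gram matrix gives
\[\sum_Tz_{aj}\le\ell^2d+|T|\ell^2\sqrt d\le\ell^2d+\frac12\sum_Tz_{aj},\qquad\text{so}\qquad\sum_Tz_{aj}\le2\ell^2d.\]
In the full version, this applies to all heavy indices in $\K$ at once. They contribute at most $2\ell^2d/(kM)\le\ell^2\beta$ to $\M_\omega[v^TSv]$, because $d/M\le\alpha^2\le\beta$. In the fast version, it applies within each group, and the contribution is at most $2\beta\ell^2d/k=\ell^2\beta d/b$. Both bounds are at most $\ell^2\beta\kappa$.

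Let $s_a$ be $1/k$ times the sum of the non-heavy $z_{aj}$ in group $a$. Separating the diagonal terms of $s_a^2$,
\[s_a^2\le\frac1{k^2}\sum_{j\ne l}z_{aj}z_{al}+\frac{2\ell^2\sqrt d}k\,s_a\le U_a(v)+\ell^2\kappa s_a.\]
Hence $s_a\le\sqrt{U_a(v)}+\ell^2\kappa$. Sum with the weights $\omega_a/M$, whose total is at most $\beta$, and apply Cauchy--Schwarz. Adding the heavy part proves the lemma.

\subsection{Proof of Lemma~\ref{lem:loops}}\label{pf:loops}
Let $B$ be the set of groups that lie outside $G$ or contain a Byzantine client. Outside $B$, the received statistics equal the clean ones. Since $m\le7M$, we have $|B|\le\epsilon m+16D\le\beta M$. By Lemma~\ref{lem:reg}(3), each deletion in Step 3 removes at least one group of $B$ and at most one other group. Therefore
\[\omega^\circ=\omega^*1_{\K\setminus B}\in\Omega_\beta.\]
Put $\gamma=3\beta+2\alpha$. From $16\alpha^2\le\beta\le1/100$ we get $\gamma\le0.08$. For $\omega\in\Omega_\beta$, write $\omega=\omega'+\omega''$, with $\omega'$ supported outside $B$ and $\omega''$ on $B$. Then $\df(\omega')\le\gamma$ and $\omega'\le1_G$. The optimization accuracy $1/N\le\alpha$ is absorbed into the terms containing $\gamma$.

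\textbf{Covariance loop.} Let $e_s=\norm{\Sigma_s-\Sigma}$. Both matrices lie between $0$ and $I$. Thus $e_s\le1$ and $\norm{\Sigma_s\otimes\Sigma_s-\Sigma\otimes\Sigma}\le2e_s$. By Lemma~\ref{lem:reg}(2), the objective at $\omega^\circ$ is at most $2e_s+\tau_U$. So the chosen $\omega$ satisfies, for every unit vector $v$,
\[\M_\omega[U(v)]\le(v^T\Sigma v)^2+4e_s+\tau_U+1/N.\]
Subtracting the lower bound of Lemma~\ref{lem:reg}(1) for $\omega'$ gives
\[\M_{\omega''}[U(v)]\le4e_s+\tau_U+C\ell^4\gamma.\]
Parts (1) and (3) of Lemma~\ref{lem:reg} give $\norm{\M_{\omega'}[S]-\Sigma}\le C\ell^2\gamma$, and Lemma~\ref{lem:key} bounds $\norm{\M_{\omega''}[S]}$. Since $\Sigma\preceq I$, lowering the eigenvalues at most doubles the error. Hence
\[e_{s+1}\le C\ell^2\gamma+2\sqrt{\beta(4e_s+\tau_U+C\ell^4\gamma)}+4\ell^2\beta\kappa.\]
Now $4\sqrt{\beta e_s}\le e_s/2+8\beta$ and $\sqrt{\beta\gamma}\le\gamma$. Using $\alpha\le\sqrt\beta$,
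\[\sqrt{\beta\tau_U}\lesssim\ell\sqrt{\beta\kappa\alpha}+\ell^2\kappa\alpha\sqrt\beta\lesssim\ell^2(\beta\kappa+\alpha).\]
Therefore $e_{s+1}\le e_s/2+C\ell^2(\beta\kappa+\alpha)$. Since $2^{-J}\le\alpha$, the bound on $e_J$ follows.

\textbf{Mean loop.} Let $h=2\theta-\vartheta_s$, so that $Y_a-\vartheta_s=\xi_a+h$ outside $B$. Expand $\ip v{\xi_a+h}^2$. Under either $\omega^\circ$ or $\omega'$, Lemma~\ref{lem:reg}(1) bounds the cross term in absolute value by $2C\ell\gamma\norm h\le\norm h^2+C\ell^2\gamma$. By Lemma~\ref{lem:reg}(3), the objective at $\omega^\circ$ is then at most $e_J+2\norm h^2+C\ell^2\gamma$. So for the chosen $\omega$ and every unit vector $v$,
\begin{align*}
\M_\omega[\ip v{Y-\vartheta_s}^2]&\le v^T\Sigma v+2e_J+2\norm h^2+C\ell^2\gamma,\\
\M_{\omega'}[\ip v{Y-\vartheta_s}^2]&\ge v^T\Sigma v-\norm h^2-C\ell^2\gamma,
\end{align*}
where the second line uses Lemma~\ref{lem:reg}(1). Subtracting and applying Cauchy--Schwarz,
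\[\norm{\M_{\omega''}[Y-\vartheta_s]}\le\sqrt{\beta(3\norm h^2+2e_J+C\ell^2\gamma)}.\]
The update can be written as
\[\vartheta_{s+1}-2\theta=\M_{\omega'}[\xi]-\df(\omega')h+\M_{\omega''}[Y-\vartheta_s].\]
Since $\gamma+\sqrt{3\beta}\le1/2$, we obtain
\[\norm{\vartheta_{s+1}-2\theta}\le\tfrac12\norm{\vartheta_s-2\theta}+C\ell\gamma+\sqrt{2\beta e_J}.\]
Here $\epsilon\le1/700$ and $D\le m$, so Lemma~\ref{lem:pilot} and \eqref{eq:R} give $\norm{\vartheta_0-2\theta}\le110R_0\lesssim1$. Hence $\norm{\vartheta_J-2\theta}\lesssim\ell\gamma+\sqrt{\beta e_J}$. The bound on $e_J$ gives
\[\sqrt{\beta e_J}\le\min\{\sqrt\beta,\ C\ell(\beta\sqrt\kappa+\gamma)\}.\]
As $\beta\le\min\{\sqrt\beta,\beta\sqrt\kappa\}$, we conclude that $\|\hat\theta_\beta-\theta\|\le\Lambda(\beta)$ for $C_2$ large enough.

\section{Proof of Theorem~\ref{thm:lower}}
Put
\[t=\lceil3/\zeta\rceil,\qquad s=n/b,\qquad p=\frac\epsilon{2b},\qquad H=d^{1/4-\zeta},\qquad K=\lfloor d^{2\zeta/3}\rfloor.\]
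Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. For a law $P$ on $\mathbb R$, define
\[\Phi_P(z)=\E_Pe^{zX-z^2/2}=\sum_{j\ge0}\E_P[\mathrm{He}_j(X)]\frac{z^j}{j!}.\]

\textbf{The sample distribution.} Let
\[\Psi(z)=\left(\frac{1-pe^{-H\sqrt s\,z}}{1-p}\right)^{1/s}=1+\sum_{j\ge1}\psi_jz^j.\]
On the disc $|z|\le1/(H\sqrt s)$, the base is within $Cp$ of $1$. So $\Psi$ is analytic there and $|\Psi-1|\le Cp/s$. Cauchy's estimate gives $|\psi_j|\le C(p/s)(H\sqrt s)^j$.

Let $q$ be the unique polynomial of degree at most $t$ with $\int_{-1}^1q=0$ and $\int_{-1}^1q\,\mathrm{He}_j=j!\psi_j$ for $1\le j\le t$. The matrix of this linear system depends only on $t$. Hence
\[\bar q:=\max_{[-1,1]}|q|\le C_\zeta(p/s)(H\sqrt s)^t\le C_\zeta d^{-3t/4}.\]
For large $d$, the function $P=\varphi+q\mathbf 1_{[-1,1]}$ is therefore a probability density, with $P\le2\varphi$. Its mean is
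\[\psi_1=\frac{pH}{(1-p)\sqrt s}\in\Big[\frac{\epsilon H}{2\sqrt{nb}},\,1\Big].\]
The Taylor coefficients of $\Phi_P$ of order $1\le j\le t$ equal $\psi_j$. The later ones are at most $C\bar q$ in absolute value, because $|\Phi_P-1|\le C\bar q$ on the unit circle. Thus the $j$-th coefficient is at most $C_\zeta(p/s)(H\sqrt s)^j$ in absolute value for every $j\ge1$. It follows that
\begin{equation}\label{eq:phi}
|\Phi_P(z/\sqrt s)-1|\le C_\zeta p/s\qquad\text{for }|z|\le1/(2H).
\end{equation}

\textbf{The law $\mathbb P_1$.} Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Each sample has law $P$ along $v$ and is an independent standard normal on $v^\perp$. Then $w^*=\psi_1v$. The sample density is at most twice the standard normal density, and its mean has norm at most one. So the centered samples are sub-Gaussian with an absolute constant, and Assumption~\ref{ass:iid} holds.

Multiply all mini-batch means by $\sqrt s$. The adversary replaces each of them, independently with probability $p$, by a draw from $\mathcal N(-Hv,I)$. The affected clients use these values in every round. The number of replacements is binomial with mean $\epsilon m/2$, so it exceeds $\epsilon m$ with probability at most $e^{-\epsilon m/6}$. This proves (2).

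\textbf{The low-degree bound.} Under $\mathbb P_0$, the $mb$ scaled means are i.i.d $\mathcal N(0,I)$. Under $\mathbb P_1$, given $v$, they are i.i.d and standard normal on $v^\perp$. The independent component along $v$ has a law $A$ with
\[\Phi_A(z)=(1-p)\Phi_P(z/\sqrt s)^s+pe^{-Hz}=1+\sum_{j>t}c_jz^j.\]
The coefficients of orders $1,\dots,t$ vanish because $\Phi_P$ and $\Psi$ agree up to order $t$. By \eqref{eq:phi}, $|\Phi_A-1|\le C_\zeta p$ for $|z|\le1/(2H)$. Hence $|c_j|\le C_\zeta p(2H)^j$.

For one vector, the degree $j$ Hermite component of the likelihood ratio is $c_j\mathrm{He}_j(\ip vx)$. For two directions $v,v'$, these components have inner product $j!c_j^2\ip v{v'}^j$. Let $\mathcal L$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto the polynomials of degree at most $K$ in $L^2(\mathbb P_0)$. With $v'$ an independent copy of $v$,
\[\E_0\mathcal L^2=\E_{v,v'}\bigg[\Big(1+\sum_{t<j\le K}j!c_j^2\ip v{v'}^j\Big)^{mb}\bigg]_{\le K},\]
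where $[\cdot]_{\le K}$ keeps the powers of $\ip v{v'}$ up to $K$. For $j\le K$ we have $0\le\E\ip v{v'}^j\le(K/d)^{j/2}$ and $j!\le K^j$. All coefficients are nonnegative, and $4H^2K^{3/2}d^{-1/2}\le4d^{-\zeta}$. Therefore
\[\E_0\mathcal L^2\le\exp\Big(C_\zeta\,mbp^2\sum_{j>t}(4d^{-\zeta})^j\Big)\le1+\frac{C_\zeta}d,\]
using $mbp^2\le d^2$ and $\zeta t\ge3$. Finally, $\E_1Q-\E_0Q=\E_0[(\mathcal L-1)(Q-\E_0Q)]$, and Cauchy--Schwarz proves (3).

\section{Proof of Theorem~\ref{thm:unbal}}
Forming virtual clients discards at most $m(n-1)<N/4$ samples. So the fraction $\epsilon'$ of Byzantine virtual clients is at most $4\epsilon/3\le4/9$. After making the local sample size divisible by $b$, each virtual client has at least $N/(8m)$ samples, and their total $N'$ is at least $3N/8$. Thus $(1-2\epsilon')N'\ge N/24\ge D$. Replacing $N$ by $N'$ does not increase $\ell$ or $D$. Theorem~\ref{thm:main} for the virtual clients gives the bound $\Delta_B$ on the gradient error, and Lemma~\ref{lem:conv} applies.

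\section{Proof of Theorem~\ref{thm:niid}}
The local data sets are i.i.d. Let $G_i(w)$ be the average gradient of client $i$. Conditioning on $P_i$ gives
\[\E e^{\ip v{G_i(w)-\nabla F(w)}}\le e^{(\sigma^2/n+\sigma_\mu^2)\norm v^2/2}\qquad\text{for }\norm v\le\min\{n/\sigma,1/\sigma_\mu\}.\]
This range includes $\norm v\le1/\tilde\sigma$. So Assumption~\ref{ass:iid} holds with noise level $\tilde\sigma$ when a local data set is regarded as one sample. Replacing $(N,\sigma)$ by $(m,\tilde\sigma)$ does not increase $\ell$ or $D$. Theorem~\ref{thm:main} with one sample per client and $\kappa=1+\sqrt d$ gives the bound $\Delta_C$ on the gradient error, and Lemma~\ref{lem:conv} applies.

\end{document}
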